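\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Subdata Selection for Mixtures of Experts\\ with Covariate-Dependent Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clusterwise linear regression, well chosen subdata of size $k$ carry information about every slope that grows with the full data size $N$. It has been open what happens when the cluster probabilities depend on the covariates. We solve this problem for softmax gates, normal or logistic experts, and light-tailed covariates. We find the best possible rate for every linear function of the parameters, and the exact limit of the set of attainable information matrices. For normal experts the answer is determined by the convex hull of the gate slopes: the whole slope vector of an expert gains from a larger $N$ if and only if its gate slope is a vertex, and the Minkowski summands of the hull describe the motions of the vertices that gain nothing. We give a selection algorithm and an estimator that are fully $D$-efficient and locally asymptotically minimax among all sequential rules, provided $k\ge(\log\log N)^{1+\varepsilon}$. A subdata size of order $\log\log N$ is necessary, and so is the use of pilot responses.
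\end{abstract}

\section{Introduction}

Large datasets are seldom homogeneous, and a single regression is often a poor description of them. Mixture-of-Experts (MoE) models \cite{Jacobs} use several regressions, the experts, together with gate functions that say how likely each expert is at given covariate values. These models are expensive to fit. It is therefore natural to fit them to $k$ selected data points (\emph{subdata}) in place of all $N$ (\emph{full data}). The same question arises when covariates are cheap and responses are costly.

Information-Based Optimal Subdata Selection (IBOSS) was introduced for linear regression by Wang, Yang and Stufken \cite{WYS}. It keeps the points with extreme covariate values. Its appeal is that the variances of the slope estimators tend to zero as $N$ grows, even for fixed $k$. Cheng, Wang and Yang \cite{CWY} obtained results of this type for logistic regression. Liu, Stufken and Yang \cite{LSY} treated clusterwise linear regression (CLR), the MoE model with constant gates and normal experts. They observed that the experts separate at extreme covariate values, so that the unobserved cluster labels cost no information in the limit, and deduced that IBOSS attains the optimal rate.

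Two questions were left open in \cite{LSY}: gates that depend on the covariates, and experts that are generalized linear models. As pointed out there, extreme points may then miss a cluster altogether. General selection methods are available \cite{PW,DT,DD}, and the recent algorithm of Yang et al.\ \cite{Yang} comes provably close to the best subdata when the information matrices can be evaluated. Such methods do not reveal how informative the best subdata are as $N/k$ grows, or about which parameters. Adaptive designs for mixtures of regressions were studied in \cite{Jha}, mainly numerically. We know of no earlier result on the optimal rates for covariate-dependent gates.

This paper determines those rates, and the limiting constants, for softmax gates with normal or logistic experts. The parameter space contains an explicit subspace of directions in which a data point has bounded information wherever it lies. In all other directions the information can be made to grow like the squared radius of the data cloud, and one subdata achieves this for all of them at once. For normal experts the subspace is read off from the polytope spanned by the gate slopes. We then show that these information bounds are attained by an actual estimator, without knowledge of the polytope, and that no sequential rule does better. IBOSS itself is typically worse than uniform sampling for the gates, by an unbounded factor.

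Several ideas have precedents. It is known that a softmax class whose weight vector lies inside the convex hull of the others has limited probability \cite{Demeter}. In logistic regression with a strong signal, the direction of the slope is easier to estimate than its length \cite{HM,KG}. Our algorithm selects data near the support of an optimal design, as in \cite{DT,DD}. It uses pilot estimates, as in \cite{CWY,Chaudhuri}, and it localizes in geometric stages, as in margin-based active learning \cite{BBZ}.

Section~\ref{sec:model} describes the models. Section~\ref{sec:main} contains the main results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Mixture-of-Experts models with softmax gates}\label{sec:model}

Let $(z_i,y_i)$, $i=1,\dots,N$, be iid with $z_i\in\RR^p$, and write $x=(1,z^T)^T$. There is a known number $G\ge2$ of experts. Given $z$, an unobserved label $g$ is drawn with probability
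\[
\pi_g(z)=\frac{\exp(x^T\alpha_g)}{\sum_h\exp(x^T\alpha_h)},\qquad \alpha_g=(a_g,w_g^T)^T,\qquad \sum_g\alpha_g=0 .
\]
Expert $g$ has coefficients $\beta_g=(\beta_{g0},b_g^T)^T$. We consider two kinds of experts.

\emph{Normal experts.} Given $z$ and $g$, the response is $\mathcal N(x^T\beta_g,\sigma_g^2)$. We use $\lambda_g=\log\sigma_g$ as a parameter and assume only that the pairs $(\beta_g,\sigma_g)$ are distinct.

\emph{Logistic experts.} Given $z$ and $g$, the response is Bernoulli with mean $\Lambda(x^T\beta_g)$, where $\Lambda(t)=1/(1+e^{-t})$. We assume that no nontrivial combination of $w_1-w_G,\dots,w_{G-1}-w_G,b_1,\dots,b_G$ with coefficients in $\{0,\pm1,\pm2\}$ vanishes. This excludes finitely many proper subspaces.

All parameters together form a vector $\theta$ in a Euclidean space, which we identify with $\RR^d$. Here $d=(2G-1)(p+1)$ for logistic experts, and $d$ is larger by $G$ for normal experts. The components of another vector $s\in\RR^d$ are written $\alpha_g^s,w_g^s,b_g^s$, and so on.

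The covariates have a positive continuous density $f$ with
\begin{equation}\label{eq:tail}
-\log f(z)=\gamma(z)\{1+o(1)\}\quad\text{as }|z|\to\infty,
\end{equation}
where $\gamma$ is continuous, positive away from $0$, and positively homogeneous of degree $\nu>0$. This includes normal distributions, their finite mixtures, and independent Laplace or logistic coordinates. Throughout, $p$, $G$ and $\theta$ are fixed and $N/k\to\infty$. Put
\[
L=\log(N/k),\qquad R=L^{1/\nu},\qquad K=\{u:\gamma(u)\le1\}.
\]
The set $RK$ is, to first order, the region in which $k$ points can be found near any location. For normal covariates $K$ is an ellipsoid and $R^2=\log(N/k)$.

Let $I(z;\vartheta)$ be the Fisher information of one response at $z$ when the parameter is $\vartheta$. For a set $\delta$ of $k$ indices let $I(\delta)=\sum_{i\in\delta}I(z_i;\theta)$. We interpret $c^TI(\delta)^{-1}c$ as $\infty$ when $I(\delta)$ is singular. Matrix inequalities are in the Loewner order.

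A \emph{sequential rule} sees all covariates and chooses $k$ distinct indices one at a time. It sees each response after choosing its index, may randomize, and finally reports an estimator $\hat\theta$.

\section{Main results}\label{sec:main}

\subsection{Bounding the Fisher information matrix}

Let $\Delta_g(z)=\max_hw_h^Tz-w_g^Tz$, so that $\pi_g(z)$ is within constant factors of $e^{-\Delta_g(z)}$. With $t_\pm=\max(\pm t,0)$, define for all $g,h$, including $g=h$,
\[
\Gamma_{gh}(z)=\begin{cases}\Delta_g(z)+\Delta_h(z)&\text{for normal experts},\\
\Delta_g(z)+\Delta_h(z)+(b_g^Tz)_-+(b_h^Tz)_+&\text{for logistic experts},\end{cases}
\]
and let $\cC_{gh}=\{u:\Gamma_{gh}(u)=0\}$. These sets are polyhedral cones. Far from the origin, expert $g$ is informative only near $\cC_{gg}$, and the choice between $g$ and $h$ is informative only near $\cC_{gh}\cup\cC_{hg}$. Define the \emph{slow subspace}
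\begin{equation}\label{eq:S}
\cS=\{s\in\RR^d:\ b_g^s\perp\cC_{gg}\ \text{ and }\ w_g^s-w_h^s\perp\cC_{gh}\ \text{ for all }g,h\}.
\end{equation}
It contains all changes of intercepts and variances. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $\cS$ and $\cS^\perp$, and put
\[
\kappa=\dim\cS^\perp,\qquad D_\rho=\Pi+\rho^{-1}\Pi^\perp,\qquad D=D_R .
\]

\begin{theorem}\label{thm:rate}
Let $k\ge d$, where $k$ may be fixed. There is a constant $C$ such that, with probability tending to one, $I(\delta)\le CkD^{-2}$ for every $\delta$, and $I(\delta)\ge C^{-1}kD^{-2}$ for some $\delta$. Consequently, for all $c\in\RR^d$,
\[
\min_\delta c^TI(\delta)^{-1}c\asymp\frac{|\Pi c|^2}{k}+\frac{|\Pi^\perp c|^2}{kR^2},
\qquad\text{and}\qquad \max_\delta\det I(\delta)\asymp k^dR^{2\kappa}.
\]
\end{theorem}

Thus there are exactly two rates. Call $c^T\theta$ \emph{fast} if $c\perp\cS$. If it is not fast, no selection improves on the order $1/k$ of uniform sampling.

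For normal experts, $\cS$ has a geometric description. Let $P$ be the convex hull of $w_1,\dots,w_G$. Let $F_g$ be the smallest face of $P$ containing $w_g$, possibly $P$ itself, and let $\lin F$ be the linear space parallel to a face $F$. A \emph{parallel redrawing} of $P$ assigns a vector in $\RR^p$ to each vertex so that the difference of the vectors at the ends of any edge is a multiple of that edge. Let $\tau(P)$ be the dimension of the space of parallel redrawings modulo translations.

\begin{theorem}\label{thm:poly}
For normal experts the following hold.
\begin{enumerate}[(a)]
\item For $c\in\RR^p$, the function $c^Tb_g$ is fast if and only if $c\perp\lin F_g$. In particular, all slopes of expert $g$ are fast if and only if $w_g$ is a vertex of $P$, and no nonzero combination of them is fast if $w_g$ is an interior point of $P$ in $\RR^p$.
\item A change $(w_1^s,\dots,w_G^s)$ of the gate slopes lies in $\cS$ if and only if there is a parallel redrawing $(t_v)$ such that $w_g^s-t_v\in\lin F_g$ for every $g$ and every vertex $v$ of $F_g$.
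\item $\kappa=(2G-1)p-\tau(P)-2\sum_g\dim F_g$.
\end{enumerate}
\end{theorem}

The number $\tau(P)$ is classical. It is the dimension of the cone generated by the Minkowski summands of $P$, modulo translations \cite{McMullen,Meyer}. If $P$ is not a point, then $\tau(P)\ge1$, with equality exactly when $P$ is Minkowski indecomposable. Simplices, and simplicial polytopes of dimension at least three, are indecomposable \cite{Shephard}. For an $m$-gon, $\tau(P)=m-2$.

\subsection{Basic strategy}

To find the constants, we look at design points $z=Ru+v$. The vector $u$ gives the position in the data cloud and $v$ is a bounded offset. Let $A(u)=\{g:\Delta_g(u)=0\}$, and draw a label $g\in A(u)$ with probability $p_g\propto\exp(a_g+w_g^Tv)$. For $\eta=s+t$ with $s\in\cS$ and $t\in\cS^\perp$, put
\[
\zeta_g=a_g^s+v^Tw_g^s+u^Tw_g^t,\qquad m_g=\beta_{g0}^s+v^Tb_g^s+u^Tb_g^t .
\]
We define a matrix $J(u,v)$ through its quadratic form. For normal experts, let $\xi$ be standard normal and independent of $g$, let $Y=\beta_{g0}+b_g^Tv+\sigma_g\xi$, and set
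\begin{equation}\label{eq:JN}
\eta^TJ(u,v)\eta=\Var\,\E\big\{\zeta_g+m_g\xi/\sigma_g+\lambda_g^s(\xi^2-1)\ \big|\ Y,\ b_g^Tu\big\}.
\end{equation}
If the numbers $b_g^Tu$, $g\in A(u)$, are distinct, they reveal the label. This is the separation effect of \cite{LSY}, and \eqref{eq:JN} then has the closed form
\begin{equation}\label{eq:closed}
\sum_gp_g\Big\{\Big(\zeta_g-\sum_hp_h\zeta_h\Big)^2+m_g^2/\sigma_g^2+2(\lambda_g^s)^2\Big\}.
\end{equation}
For logistic experts, let $q_g$ equal $1$, $0$ or $\Lambda(\beta_{g0}+b_g^Tv)$ according as $b_g^Tu$ is positive, negative or zero. With $q=\sum_gp_gq_g$ and $0/0=0$, set
\begin{equation}\label{eq:JL}
\eta^TJ(u,v)\eta=\frac{\big[\sum_gp_g\{\zeta_g(q_g-q)+m_gq_g(1-q_g)\}\big]^2}{q(1-q)} .
\end{equation}
Let $\cM$ be the closed convex hull of $\{J(u,v):\gamma(u)<1,\ v\in\RR^p\}$.

\begin{theorem}\label{thm:limit}
The set $\cM$ is compact, and the determinant has a unique maximizer $M_*$ on it, which is positive definite. If $k\to\infty$, then the set of all matrices $k^{-1}DI(\delta)D$ converges to $\cM$ in Hausdorff distance, in probability. In particular,
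\[
\max_\delta\det I(\delta)=\{\det M_*+o_P(1)\}\,k^dR^{2\kappa}.
\]
\end{theorem}

Good subdata must contain points at distance of order $R$ from the origin that lie within a bounded distance of the cones $\cC_{gh}$. The cones are unknown, and $\cS$ is not even continuous in $\theta$. We deal with the first difficulty by doubling the radius in stages. We deal with the second by using only $D$-optimality and Fisher scoring. Both are invariant under affine reparametrization, so $\cS$ never has to be estimated.

Partition $\RR^p$ into cubes of side $1/L$. Call a cube \emph{full} if it contains at least $k$ of the $z_i$, and let $\cX$ be the set of centers of full cubes. To \emph{draw a batch} of a given size from $\cX'\subset\cX$ at a parameter value $\vartheta$, find probability weights on $\cX'$ that maximize the determinant of the weighted average of $I(\cdot;\vartheta)$. By Carath\'eodory's theorem we may use at most $d(d+1)/2+1$ centers. Then take unused data points from the corresponding cubes, in numbers proportional to the weights up to rounding. A \emph{scoring step} on a batch is the map
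\[
\vartheta\mapsto\vartheta+\Big\{\sum_iI(z_i;\vartheta)\Big\}^{-1}\sum_i\nabla_\vartheta\log p(y_i\mid z_i;\vartheta),
\]
where $p(y\mid z;\vartheta)$ is the mixture density and the sums are over the batch.

\begin{algorithm}\label{alg}
Let $n=\lceil(k/\log L)^{1/2}\rceil$, and let $j_*$ be the least positive integer such that $|z|\le2^{j_*}$ on $\cX$.
\begin{enumerate}
\item Compute a maximum likelihood estimator $\hat\theta_0$ over a compact set $\Theta$ from the first $n$ data points.
\item For $j=1,\dots,j_*$, draw a batch of size $n$ from $\cX\cap\{|z|\le2^j\}$ at $\hat\theta_{j-1}$. Obtain $\hat\theta_j$ from $\hat\theta_{j-1}$ by one scoring step on this batch.
\item Draw a batch of size $k-(j_*+1)n$ from $\cX$ at $\hat\theta_{j_*}$. Obtain $\hat\theta$ from $\hat\theta_{j_*}$ by $\lceil\log k\rceil+1$ scoring steps on this batch.
\end{enumerate}
If a step is undefined, stop and report the current estimate.
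\end{algorithm}

The algorithm does not use $f$, $R$ or $K$. It needs one pass through the covariates to sort them into cubes. With probability tending to one, each design problem has only $O((RL)^p)$ candidates, which is polylogarithmic in $N$.

\subsection{Main theorems}

The next two theorems concern the errors of estimators, and not only information matrices. For $r>0$ let $\Theta_r=\{\theta+D\eta:|\eta|\le r/\sqrt k\}$. For a nonnegative definite matrix $W$, define the local maximum risk of a rule by
\[
\mathcal R_r(W)=\sup_{\vartheta\in\Theta_r}\E_\vartheta\min\big\{k\,|W^{1/2}D^{-1}(\hat\theta-\vartheta)|^2,\ 4r^2\|W\|\big\}.
\]

\begin{theorem}\label{thm:lower}
If $k\to\infty$, then, with the infimum on the left taken over all sequential rules,
\[
\liminf_{r\to\infty}\ \liminf_{N\to\infty}\ \inf\ \mathcal R_r(W)\ \ge\ \inf_{M\in\cM,\ M>0}\tr(WM^{-1}).
\]
For $W=M_*$ the right side equals $d$.
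\end{theorem}

For the pilot we assume that $\theta$ is an interior point of $\Theta$ and that, apart from relabelings of the experts, no other point of $\Theta$ gives the same distribution. For normal experts this identifiability holds automatically \cite{JT}. Estimates are relabeled by the permutation that brings $\hat\theta_0$ closest to $\theta$.

\begin{theorem}\label{thm:upper}
Let $k\ge(\log\log N)^{1+\varepsilon}$ for some $\varepsilon>0$. For every $r$ and every sequence of true parameters $\theta_N\in\Theta_r$, the estimator from Algorithm~\ref{alg} satisfies
\[
\sqrt k\,D^{-1}(\hat\theta-\theta_N)\ \xrightarrow{d}\ \mathcal N(0,M_*^{-1}),
\]
and the selected subdata $\hat\delta$ satisfy $\det I(\hat\delta)/\max_\delta\det I(\delta)\to1$ in probability. Thus the algorithm attains the rate in Theorem~\ref{thm:rate} for every $c$, and the bound in Theorem~\ref{thm:lower} for $W=M_*$.
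\end{theorem}

The last theorem shows that neither the pilot responses nor the growth of $k$ can be avoided. Let $I_\alpha(\delta)$ be the block of $I(\delta)$ for the gate parameters. A unit vector $c$ that involves only these parameters has $c^TI(\delta)^{-1}c\ge1/\tr I_\alpha(\delta)$. Recall that IBOSS takes, for each covariate in turn, the $k/(2p)$ smallest and $k/(2p)$ largest among the remaining points. For an orthogonal matrix $Q$, let $\theta_Q$ be $\theta$ with each $w_g$ replaced by $Qw_g$. Averages over $Q$ refer to Haar measure.

\begin{theorem}\label{thm:nec}
Consider normal experts. In (b) and (c), let $p\ge2$ and let the $w_g$ be distinct.
\begin{enumerate}[(a)]
\item Let $z_i\sim\mathcal N(\mu,\Sigma)$, and suppose that $A(u)$ and $A(-u)$ are singletons for every column $u$ of $\Sigma$. Then the IBOSS subdata satisfy $\tr I_\alpha(\delta)=O_P(ke^{-c_0\sqrt L})$ for some $c_0>0$.
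\item With probability tending to one, for every $\delta$ the average over $Q$ of $\tr I_\alpha(\delta)$, evaluated at $\theta_Q$, is at most $CkR$.
\item Let $u_0$ be the unit vector along an edge of $P$, and suppose $G^k=o(R^{p-1})$. For any sequential rule estimating $Qu_0$ by $\hat u$, and any fixed $t>0$, the average over $Q$ of $\mathbb P_{\theta_Q}(|\hat u-Qu_0|\le t/R)$ tends to zero.
\end{enumerate}
\end{theorem}

\textbf{Remark:} By (a), the information per point that IBOSS retains about the gates tends to zero. By (b), if the selection uses the covariates only, then outside a fraction $\varepsilon$ of orientations every unit gate contrast has variance bound at least $\varepsilon/(CkR)$, whereas fast contrasts allow $1/(kR^2)$. For (c), note that slow errors in an edge of $P$ are parallel to that edge. Algorithm~\ref{alg} therefore estimates its direction with error $O_P(k^{-1/2}R^{-1})$. By (c), this is impossible when $k$ is a small multiple of $\log\log N$, even though Theorem~\ref{thm:rate} still holds. So the exponent $1+\varepsilon$ in Theorem~\ref{thm:upper} cannot be taken below $1$.

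\section{Examples}\label{sec:ex}

In this section the covariates are normal, so fast functions have optimal variance of order $1/(kL)$ and the optimal determinant has order $k^dL^\kappa$. The experts are normal except in the last example.

\emph{Constant gates.} If all $w_g=0$, then $P$ is a point and every slope is fast. This recovers the optimal rate found for CLR in \cite{LSY}, even when the gates are not known to be constant.

\emph{Few experts.} If the $w_g$ are affinely independent, which is typical for $G\le p+1$, then $P$ is a simplex and $\kappa=(2G-1)p-1$. The only slow change of slopes is a common rescaling of the $w_g$, and $\dim\cS=3G$ for every $p$. With $p=10$ and $G=5$, this gives $\kappa=89$ out of $d=104$.

\emph{Four experts and two covariates.} If the $w_g$ form a convex quadrilateral, then $\kappa=12$. If three of them form a triangle and the fourth lies in the relative interior of an edge, then $\kappa=11$, and only the slope of the fourth expert perpendicular to that edge is fast. If the fourth lies inside the triangle, then $\kappa=9$.

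\emph{Eight experts and three covariates.} If the $w_g$ are the vertices of a cube, then $\tau(P)=3$ and $\kappa=42$. A small generic perturbation makes $P$ simplicial and gives $\kappa=44$. Theorem~\ref{thm:upper} covers both cases with the same algorithm.

\emph{An exact constant.} Let $G=2$, $z\sim\mathcal N(0,\Id)$ and $k\to\infty$. Suppose $w_1-w_2$ and $b_1-b_2$ are linearly independent, and let $c$ be a unit vector orthogonal to $w_1-w_2$. The optimal variance for $c^T(w_1-w_2)$ is $\{2+o_P(1)\}/(kL)$. For the lower bound, take $\eta$ with $w_1^\eta=-w_2^\eta=c/2$ and all other components zero. Then $\eta^TJ(u,v)\eta\le p_1p_2(c^Tu)^2\le1/2$. For the upper bound, choose $v$ with $p_1=p_2$ and average \eqref{eq:closed} over $\pm u$, where $u\perp w_1-w_2$ tends to $\sqrt2c$. This gives $M\in\cM$ with $\eta^TM\eta\ge\{c^T(w_1^\eta-w_2^\eta)\}^2/2$ for all $\eta$. Mix $M$ with a small multiple of $M_*$ and apply Theorem~\ref{thm:limit}.

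\emph{Logistic experts.} Here $\cC_{gg}$ is the intersection of the hyperplane $b_g^\perp$ with the cone $\{\Delta_g=0\}$, so rescaling $b_g$ is always slow. If the hyperplane meets the interior of the cone, then $c^Tb_g$ is fast for every $c\perp b_g$. If it meets the cone only at $0$, no nonzero $c^Tb_g$ is fast, even when $w_g$ is a vertex.

\section{Conclusions and Future Work}\label{sec:con}

With covariate-dependent gates, the gain from a large full data size survives for some parameters and is lost for others. The subspace \eqref{eq:S} says which, the set $\cM$ gives the constants, and Algorithm~\ref{alg} attains the $D$-optimum. This answers the first question of \cite{LSY} for softmax gates and the second for logistic experts.

Several problems remain. Condition \eqref{eq:tail} excludes lognormal and other heavy-tailed covariates. The lower bounds do not cover rules that inspect responses of points they do not select. The results are asymptotic with $p$ and $G$ fixed, and we have made no finite-sample comparison. In particular, the grid is too fine to be practical unless $p$ is small. It would be useful to replace it by an exchange method such as that of \cite{Yang}.

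\appendix
\section{The Fisher Information Matrix}

Constants $C,c>0$ may change from line to line and do not depend on $N,k,z,y$ or $\rho$. Fix $B=2+2\max_{u\in K}|u|$. For $\rho\ge1$ put
\[
\ell(\eta)=\log p(y\mid z;\theta+D_\rho\eta),\qquad J_\rho(z;\eta)=D_\rho I(z;\theta+D_\rho\eta)D_\rho,\qquad J_\rho(z)=J_\rho(z;0).
\]
The score is the conditional expectation, given $y$, of the score with the label observed. Hence, for bounded $\eta$ and all $z$,
\begin{equation}\label{eq:crude}
\|J_\rho(z;\eta)\|\le C(1+|z|^2).
\end{equation}

Hoffman's bound \cite{Hoffman} says that the distance from a point to the solution set of a fixed consistent system of linear inequalities is at most a constant times the largest violation. It gives $\dist(z,\cC_{gh})\le C\Gamma_{gh}(z)$. Suppose $|z|\le B\rho$. Using \eqref{eq:S} for the part $\Pi\eta$, and $|z|/\rho\le B$ for the part $\Pi^\perp\eta$, we obtain
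\begin{equation}\label{eq:hoff}
|x^T(\alpha_g^{D_\rho\eta}-\alpha_h^{D_\rho\eta})|\le C|\eta|\{1+\Gamma_{gh}(z)\},\qquad
|x^T\beta_g^{D_\rho\eta}|\le C|\eta|\{1+\Gamma_{gg}(z)\}.
\end{equation}

\begin{lemma}\label{lem:lse}
Let $X_1,\dots,X_G\ge1$ and $X_*=\min_gX_g$. Suppose that smooth functions $\varphi_g$ satisfy
\[
-CX_g^2\le\varphi_g\le CX_*-X_g/C,\qquad \|\nabla^j\varphi_g\|\le CX_g^{2j}\quad(j=1,2,3).
\]
Then the first three derivatives of $\log\sum_ge^{\varphi_g}$ are bounded by $C'X_*^{12}$, where $C'$ depends only on $C$, $G$ and $d$.
\end{lemma}

\begin{proof}
Let $\omega_g=e^{\varphi_g}/\sum_he^{\varphi_h}$. The derivative of order $j$ is a sum of products of $\omega$-averages of products of derivatives of the $\varphi_g$, of total order $j$. By H\"older's inequality it is at most a constant times $\sum_g\omega_gX_g^6$. Terms with $X_g\le4C^2X_*^2$ contribute $O(X_*^{12})$. For the other terms, $\omega_g\le\exp(2CX_*^2-X_g/C)\le e^{-X_g/(2C)}$, so they contribute $O(1)$.
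\end{proof}

The next lemma shows that, in the coordinates $\eta$, the model is regular on a ball whose radius does not depend on $\rho$.

\begin{lemma}\label{lem:reg}
There is $\varepsilon_0>0$ with the following property. Let $\rho\ge1$, $|z|\le B\rho$ and
\[
H(y)=\sup_{|\eta|\le\varepsilon_0}\ \max_{j=1,2,3}\|\nabla^j\ell(\eta)\|.
\]
For every $m$ and every $|\eta^*|\le\varepsilon_0$, we have $\E H^m\le C_m$ under the parameter $\theta+D_\rho\eta^*$. Moreover, for $|z|,|z'|\le B\rho$ and $|\eta|,|\eta'|\le\varepsilon_0$,
\begin{equation}\label{eq:lip}
\|J_\rho(z;\eta)\|\le C,\qquad\|J_\rho(z;\eta)-J_\rho(z';\eta')\|\le C(|z-z'|+|\eta-\eta'|).
\end{equation}
\end{lemma}

\begin{proof}
Choose $g_*$ with $\Delta_{g_*}(z)=0$. Let $\psi_g(\eta)$ and $\mu_g(\eta)$ be the values of $x^T(\alpha_g-\alpha_{g_*})$ and $x^T\beta_g$ at the parameter $\theta+D_\rho\eta$. They are affine in $\eta$, and $\psi_g(0)=-\Delta_g+O(1)$. Below, $\varepsilon_0$ is a sufficiently small constant.

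\emph{Normal experts.} By \eqref{eq:hoff}, the gradients of $\psi_g$ and $\mu_g$ are at most $C(1+\Delta_g)$. Hence $-2\Delta_g-C\le\psi_g\le C-\Delta_g/2$ on the ball. Up to a constant,
\[
\ell=\log\sum_ge^{\varphi_g}-\log\sum_ge^{\psi_g},\qquad\varphi_g=\psi_g-\lambda_g-\tfrac12e^{-2\lambda_g}(y-\mu_g)^2,
\]
with $\lambda_g$ also evaluated at $\theta+D_\rho\eta$. Lemma~\ref{lem:lse} with $X_g=1+\Delta_g$ bounds the derivatives of the second logarithm by a constant. For the first, take $X_g=1+\Delta_g+|y-\mu_g(0)|$. Since
\[
\tfrac12e^{-2\lambda_g}(y-\mu_g)^2\ge|y-\mu_g|-C\ge|y-\mu_g(0)|-\Delta_g/4-C,
\]
we have $\varphi_g\le C-X_g/4$. Also $\varphi_g$ and its first three derivatives are $O(X_g^2)$. Thus $H\le CX_*^{12}$. Under $\eta^*$, label $g$ has probability at most $Ce^{-\Delta_g/2}$. Given that label, $X_*\le X_g\le C(1+\Delta_g+|\xi|)$ with $\xi$ standard normal. The moment bounds follow.

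\emph{Logistic experts.} Exchanging the two outcomes if necessary, assume $b_{g_*}^Tz\le0$. Let $g_0$ minimize $\Gamma_{gg_*}$ over $g$, and put $X_g^+=1+\Gamma_{gg_*}$ and $X_g^-=1+\Gamma_{g_0g}$. Both families have minimum $X_*=1+\Gamma_{g_0g_*}$. The log odds of $y=1$ are
\[
\chi=\log\sum_ge^{\varphi_g^+}-\log\sum_ge^{\varphi_g^-},\qquad\varphi_g^\pm=\psi_g+\log\Lambda(\pm\mu_g).
\]
We claim that $\|\nabla^j\varphi_g^\pm\|\le C(X_g^\pm)^j$ for $j\le3$. By \eqref{eq:hoff} for the pair $(g,g_*)$, we have $|\nabla\psi_g|\le CX_g^+$. The pairs $(g_0,g)$ and $(g_0,g_*)$ give $|\nabla\psi_g|\le CX_g^-$. Next put $t=\pm b_g^Tz$, so that $|\nabla\mu_g|\le C(1+\Delta_g+|t|)$. If $t\le1+\Delta_g$, this is at most $CX_g^\pm$, and the derivatives of $\log\Lambda$ are bounded. If $t>1+\Delta_g$, then $|\nabla\mu_g|\le Ct$ and $\pm\mu_g\ge t/2-C$ on the ball. The derivatives of $\log\Lambda(\pm\mu_g)$ are then $O(t^3e^{-t/2})=O(1)$. This proves the claim.

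At $\eta=0$ we have $\varphi_g^+=-X_g^++O(1)$ and $\varphi_g^-=X_*-X_g^-+O(1)$. On the ball these functions change by at most $X_g^+/4$ and $X_g^-/4$. Therefore $\chi\le C-X_*/2$, and Lemma~\ref{lem:lse} bounds the derivatives of $\chi$ by $CX_*^{12}$. As $\ell=y\chi-\log(1+e^\chi)$, we get $H(0)\le CX_*^{36}e^{-X_*/2}$ and $H(1)\le CX_*^{36}$. The outcome $y=1$ has probability at most $Ce^{-X_*/2}$, and the moment bounds follow.

\emph{Proof of \eqref{eq:lip}.} The matrix $J_\rho(z;\eta)=\E_\eta(\nabla\ell\nabla\ell^T)$ and its derivative in $\eta$ are bounded by $C\E_\eta(H^2+H^3)$. For the dependence on $z$, let $T_v\vartheta$ be the vector whose intercepts are $v^Tw_g^\vartheta$ and $v^Tb_g^\vartheta$ and whose other components vanish. Then $p(y\mid z+v;\vartheta)=p(y\mid z;\vartheta+T_v\vartheta)$. Also $D_\rho T_v=T_v$, because intercepts lie in $\cS$. So replacing $z$ by $z+v$ amounts to the affine substitution $\eta\mapsto\eta+T_v(\theta+D_\rho\eta)$. This map and its Jacobian are within $C|v|$ of the identity. After halving $\varepsilon_0$, this proves the Lipschitz bound for small $|v|$. For other $v$ it follows from boundedness.
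\end{proof}

\begin{lemma}\label{lem:lim}
(i) For all $u,v$, we have $J_\rho(\rho u+v)\to J(u,v)$ as $\rho\to\infty$. (ii) If $\rho_n\to\infty$ and $z_n/\rho_n\to u\in K$, then a subsequence of $J_{\rho_n}(z_n)$ converges to an element of $\cM$.
\end{lemma}

\begin{proof}
Consider the linear forms given by the vectors $w_g-w_h$, $b_g-b_h$ and $b_g$. Suppose that $z_n=e_n+v_n$ with $v_n\to v$ and $e_n/\rho_n\to u$. Suppose also that each form has constant sign along $(e_n)$, and that it tends to $\pm\infty$ unless it is zero. Put $e=e_1$. Define $J_e(u,v)$ like $J(u,v)$, but with $A(e)$ and $b_g^Te$ in place of $A(u)$ and $b_g^Tu$, keeping $\zeta_g$ and $m_g$ unchanged. We claim that
\begin{equation}\label{eq:claim}
J_{\rho_n}(z_n)\to J_e(u,v).
\end{equation}
Note that \eqref{eq:hoff} applies, since $z_n/\rho_n$ is bounded. Labels outside $A(e)$ have vanishing probability, and $\pi_g(z_n)\to p_g$ for $g\in A(e)$. If $e\notin\cC_{gh}$, then $\Gamma_{gh}(z_n)\to\infty$. If $e\in\cC_{gh}$, then every $e_n$ lies in $\cC_{gh}$. By \eqref{eq:S}, and because vectors in $\cS^\perp$ have no intercept or variance components,
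\begin{equation}\label{eq:coef}
x_n^T(\alpha_g^{D_{\rho_n}\eta}-\alpha_h^{D_{\rho_n}\eta})\to\zeta_g-\zeta_h\ \text{ if }e\in\cC_{gh},\qquad x_n^T\beta_g^{D_{\rho_n}\eta}\to m_g\ \text{ if }e\in\cC_{gg}.
\end{equation}

For normal experts fix $h\in A(e)$. With the label $g$ observed, the score in direction $D_{\rho_n}\eta$ is, up to an additive constant,
\[
T_n=x_n^T(\alpha_g^{D_{\rho_n}\eta}-\alpha_h^{D_{\rho_n}\eta})+x_n^T\beta_g^{D_{\rho_n}\eta}\,\xi/\sigma_g+\lambda_g^s(\xi^2-1).
\]
So $\eta^TJ_{\rho_n}(z_n)\eta=\Var\E(T_n\mid y)$. By \eqref{eq:hoff} and $\pi_g\le Ce^{-\Delta_g}$, the variables $T_n$ have bounded fourth moments. Let $V=b_g^Te$ for $g\in A(e)$, and let $V$ take a separate value otherwise. On $\{g\in A(e)\}$, observing $(y,V)$ is equivalent to observing $(y-b_g^Te_n,V)$. The latter is a normal mixture with convergent parameters. By \eqref{eq:coef} and dominated convergence, $\Var\E(T_n\mid y,V)\to\eta^TJ_e(u,v)\eta$. The event $g\notin A(e)$ contributes $o(1)$ because of the fourth moment bound.

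The means of experts in $A(e)$ with different values of $V$ drift infinitely far apart. So some function $\hat V$ of $y$ equals $V$ with probability tending to one. Substitute $\hat V$ for $V$ in $\E(T_n\mid y,V)$ and truncate at a large constant. By the fourth moment bound, the resulting function of $y$ approximates $\E(T_n\mid y,V)$ arbitrarily well in mean square for large $n$. Since $\E(T_n\mid y)$ is the best such approximation, \eqref{eq:claim} follows.

For logistic experts, write for the moment $q_g=\Lambda(x_n^T\beta_g)$ and $q=\sum_g\pi_gq_g$. The information is $\dot q^2/\{q(1-q)\}$, where
\[
\dot q=\sum_{g,h}\pi_g\pi_hq_g(1-q_h)\,x_n^T(\alpha_g^{D_{\rho_n}\eta}-\alpha_h^{D_{\rho_n}\eta})+\sum_g\pi_gq_g(1-q_g)\,x_n^T\beta_g^{D_{\rho_n}\eta}.
\]
Each weight is at most $q(1-q)$, and at most $Ce^{-\Gamma/2}$ with $\Gamma=\Gamma_{gh}$ or $\Gamma_{gg}$ respectively. After division by $\sqrt{q(1-q)}$, a term is therefore at most $C|\eta|(1+\Gamma)e^{-\Gamma/4}$. It vanishes in the limit unless $e$ lies in the corresponding cone. If $e$ lies in one of the cones, then $q(1-q)$ has a positive limit, and \eqref{eq:coef} gives the limits of the remaining terms. Now \eqref{eq:claim} follows from the identity $\sum_{g,h}p_gp_hq_g(1-q_h)(\zeta_g-\zeta_h)=\sum_gp_g\zeta_g(q_g-q)$ for the limiting quantities.

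Part (i) is the case $e_n=\rho_nu$. For (ii), pass to a subsequence along which each form, evaluated at $z_n$, converges in $[-\infty,\infty]$. Let $v_n$ be the projection of $z_n$ onto the span of the vectors whose forms have finite limits, and let $e_n=z_n-v_n$. After discarding finitely many terms, \eqref{eq:claim} applies. Each form is either zero at $u$ or has the same sign at $u$ as at $e$. Hence we can let $u'=(1-\varepsilon)u+\varepsilon'e$ tend to $u$ with $\varepsilon,\varepsilon'>0$ and $\gamma(u')<1$, and all forms have the same signs at $u'$ as at $e$. Then $J(u',v)=J_e(u',v)\to J_e(u,v)$, so the limit lies in $\cM$.
\end{proof}

\begin{lemma}\label{lem:pd}
There are $d$ pairs $(u_i,v_i)$ with $\gamma(u_i)<1$ and $\sum_iJ(u_i,v_i)>0$. There are also $d$ points $v_i'$ with $|v_i'|<1$ and $\sum_iI(v_i';\theta)>0$.
\end{lemma}

\begin{proof}
Fix $u$ and suppose that $\eta^TJ(u,v)\eta=0$ for all $v$ in an open set. We claim that, identically in $v$,
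\begin{equation}\label{eq:null}
m_g=0\ \text{ if }u\in\cC_{gg},\qquad\zeta_g=\zeta_h\ \text{ if }u\in\cC_{gh},
\end{equation}
and, for normal experts, that $\lambda_g^s=0$ for $g\in A(u)$.

For normal experts, the pairs $(\beta_{g0}+b_g^Tv,\sigma_g)$ are distinct for $v$ outside finitely many hyperplanes. The conditional expectation in \eqref{eq:JN} is constant, and so is the one given $Y$ alone. This means that
\[
\sum_{g\in A(u)}p_g\sigma_g^{-1}e^{-\xi_g^2/2}\Big\{\zeta_g-\sum_hp_h\zeta_h+m_g\xi_g/\sigma_g+\lambda_g^s(\xi_g^2-1)\Big\}=0
\]
for all $Y$, where $\xi_g=(Y-\beta_{g0}-b_g^Tv)/\sigma_g$. Distinct normal densities are linearly independent over the polynomials, as one sees by letting $Y\to\infty$. The claim follows, since $\zeta_g$ and $m_g$ are affine in $v$.

For logistic experts put $E_g=\exp\{a_g-a_G+(w_g-w_G)^Tv\}$ and $E_g'=\exp(\beta_{g0}+b_g^Tv)$. The numerator in \eqref{eq:JL} vanishes, so
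\[
\sum_{g,h\in A(u)}E_gE_h\{\zeta_g(q_g-q_h)+m_gq_g(1-q_g)\}=0 .
\]
Multiply by $\prod_g(1+E_g')^2$. The result is a polynomial of degree at most two in each of $E_1,\dots,E_{G-1},E_1',\dots,E_G'$, with coefficients affine in $v$. By our assumption on the parameters, distinct monomials are exponentials with distinct exponents, so all coefficients vanish. Collecting the terms with $E_g^2$ gives $m_gq_g(1-q_g)\equiv0$. The terms with $E_gE_h$ then give $(\zeta_g-\zeta_h)(q_g-q_h)\equiv0$. If $u\in\cC_{gg}$, then $0<q_g<1$. If $u\in\cC_{gh}$ with $g\ne h$, then $q_g\not\equiv q_h$. This proves the claim.

Now suppose that $\eta=s+t$ is in the kernel of every $J(u,v)$ with $\gamma(u)<1$. The point $u=0$ lies in every cone, so the claim and $\sum_g\alpha_g^s=0$ give $s=0$. Applied to all small $u$, \eqref{eq:null} then says that $t\in\cS$, so $t=0$. The kernels therefore have trivial intersection, and $d$ of them suffice. Finally, $\eta^TI(v;\theta)\eta$ is given by \eqref{eq:JN} or \eqref{eq:JL} with $u=0$ and with $\eta$ in place of $s$. The same argument proves the second statement.
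\end{proof}

\section{The proofs of main results}

\begin{lemma}\label{lem:cloud}
Fix $0<\varepsilon<1/2$.
\begin{enumerate}[(a)]
\item With probability tending to one, every cube that meets $(1-\varepsilon)RK$ is full.
\item $\E\sum_{i=1}^N(1+|z_i|^2)\mathbf 1\{z_i\notin(1+\varepsilon)RK\}=o(k)$. In particular, with probability tending to one, every full cube meets $(1+\varepsilon)RK$.
\item The quantity $\limsup_{R\to\infty}\sup_{z\in(1+\varepsilon)RK}\dist(J_R(z),\cM)$ tends to zero as $\varepsilon\to0$.
\item The convex hull of $\{J_R(z):z\in\cX\}$ converges to $\cM$ in Hausdorff distance, in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:tail}, $-\log f(z)=L\gamma(z/R)+o(L)$ uniformly on $|z|\le BR$. Each of the $O((RL)^p)$ cubes in (a) therefore has expected count at least $NL^{-p}\exp\{-(1-\varepsilon)^\nu L-o(L)\}\ge ke^{cL}$. By Chebyshev's inequality it fails to be full with probability at most $4e^{-cL}$. A union bound gives (a).

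For every $\varepsilon'>0$ we have $f\le Ce^{-(1-\varepsilon')\gamma}$, and $(1+|z|^2)e^{-\varepsilon'\gamma}$ is integrable. The expectation in (b) is thus at most $CN\exp\{-(1-2\varepsilon')(1+\varepsilon)^\nu L\}$, which is $O(ke^{-cL})$ for small $\varepsilon'$.

Part (c) follows from Lemma~\ref{lem:lim}(ii) by contradiction. Parts (b) and (c) give one half of (d). For the other half, note that $\cM$ is bounded by Lemma~\ref{lem:lim}(i) and \eqref{eq:lip}. It is therefore approximated arbitrarily well by the convex hull of finitely many $J(u,v)$ with $\gamma(u)<1$. For each of these, the cube containing $Ru+v$ is full with probability tending to one. On that cube, $J_R(z)\to J(u,v)$ uniformly, by Lemma~\ref{lem:lim}(i) and \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We have $DI(\delta)D=\sum_{i\in\delta}J_R(z_i)$. By \eqref{eq:lip}, points in $(1+\varepsilon)RK$ contribute at most $Ck$. By \eqref{eq:crude} and Lemma~\ref{lem:cloud}(b), all other points together contribute $o_P(k)$. This is the upper bound.

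For the lower bound, take $\lfloor k/d\rfloor$ distinct points from the cube containing $Ru_i+v_i$, for each pair in Lemma~\ref{lem:pd}, and complete the subdata arbitrarily. This is possible with probability tending to one, and it gives $DI(\delta)D\ge\lfloor k/d\rfloor\{\sum_iJ(u_i,v_i)+o(1)\}$. The two consequences follow by inversion and from $\det D=R^{-\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $F_{gh}$ be the smallest face containing $w_g$ and $w_h$. Then $\cC_{gh}$ is the normal cone of $F_{gh}$, and it spans $(\lin F_{gh})^\perp$. So \eqref{eq:S} reads $b_g^s\in\lin F_g$ and $w_g^s-w_h^s\in\lin F_{gh}$. This proves (a).

Suppose the gate conditions hold. Indices located at the same vertex $v$ have the same $w_g^s$, which we call $t_v$. The conditions for the ends of edges say that $(t_v)$ is a parallel redrawing. The condition for $g$ and a vertex $v$ of $F_g$ says that $w_g^s-t_v\in\lin F_g$. Conversely, suppose such a redrawing exists, and take vertices $v$ of $F_g$ and $v'$ of $F_h$. Both faces lie in $F_{gh}$, whose edge graph is connected. Hence each term of $(w_g^s-t_v)+(t_v-t_{v'})+(t_{v'}-w_h^s)$ lies in $\lin F_{gh}$. This proves (b).

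By connectedness again, the condition in (b) holds for all vertices of $F_g$ once it holds for one. The solutions thus form a space of dimension $\tau(P)+p+\sum_g\dim F_g$. The normalization $\sum_gw_g^s=0$ removes the $p$ translations. The slow expert slopes have dimension $\sum_g\dim F_g$. Subtracting both from the number $(2G-1)p$ of slopes gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We have seen that $\cM$ is bounded. It contains a positive definite matrix by Lemma~\ref{lem:pd}, and $\log\det$ is strictly concave. This gives $M_*$. By \eqref{eq:crude}, Lemma~\ref{lem:cloud}(b),(c) and convexity, $\sup_\delta\dist(k^{-1}DI(\delta)D,\cM)\to0$ in probability. Conversely, any matrix in the convex hull in Lemma~\ref{lem:cloud}(d) is an average over at most $d(d+1)/2+1$ centers. Rounding the weights and selecting points from those cubes realizes it up to $O(1/k+1/L)$, by \eqref{eq:lip}.
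\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\vartheta=\theta+Dh/\sqrt k$ and $\hat h=\sqrt kD^{-1}(\hat\theta-\theta)$. Give $h$ a smooth spherically symmetric prior supported on $|h|\le r$, with prior information $C_0r^{-2}\Id$. Project $W^{1/2}\hat h$ onto the ball of radius $r\|W\|^{1/2}$. The squared distance from the projection to $W^{1/2}h$ is at most the truncated loss in $\mathcal R_r(W)$.

Let $i_1,\dots,i_k$ be the selected indices. Neither the covariate law nor the selection mechanism involves $h$, and the successive scores are martingale differences. So the Fisher information for $h$ in the whole experiment is
\[
\mathcal I(h)=k^{-1}\,\E_\vartheta\sum_{l=1}^kJ_R(z_{i_l};h/\sqrt k).
\]
By \eqref{eq:crude}, \eqref{eq:lip}, Lemma~\ref{lem:cloud}(b),(c) and convexity, $\dist(\mathcal I(h),\cM)\to0$ uniformly over $|h|\le r$ and over all rules. The prior mean $\bar{\mathcal I}$ thus satisfies $\bar{\mathcal I}\le M+o(1)\Id$ for some $M\in\cM$. Since $\Id\le CM_*$,
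\[
\bar{\mathcal I}+C_0r^{-2}\Id\le\{1+Cr^{-2}+o(1)\}M'
\]
for a positive definite $M'\in\cM$, namely a convex combination of $M$ and $M_*$. The van Trees inequality \cite{GL} states that the Bayes mean squared error for $W^{1/2}h$ is at least $\tr\{W(\bar{\mathcal I}+C_0r^{-2}\Id)^{-1}\}$. The bound follows. Finally, $\tr(M_*M^{-1})\ge d(\det M_*/\det M)^{1/d}\ge d$ for positive definite $M\in\cM$, with equality at $M_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work on the covariate events of Lemma~\ref{lem:cloud}. There $cR\le2^{j_*}\le2BR$, so $j_*=O(\log L)$. The assumption on $k$ gives $(j_*+1)n=o(k)$ and $n\ge(\log L)^{\varepsilon/2}$. Hence $j_*n^{-m/2}\to0$ for $m>4/\varepsilon$. Only $k$ points are used in all, so a full cube never runs out.

\emph{The pilot.} Under $\theta$, the estimator $\hat\theta_0$ is consistent by Wald's argument, because $|\log p(y\mid z;\vartheta)|\le C(1+y^2+|z|^2)$ on $\Theta$. The Kullback--Leibler divergence between the laws of the pilot sample under $\theta_N$ and $\theta$ is $O(n/k)$, even with the labels observed. So $\hat\theta_0-\theta_N\to0$ in probability under $\theta_N$ as well. The later steps commute with relabeling.

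\emph{The batches are nondegenerate.} In stage $j$ we use the coordinates $\eta=D_\rho^{-1}(\vartheta-\theta)$ with $\rho=2^j$, and in the final step we use $\rho=R$. The true parameter has coordinates $\eta^*=O(k^{-1/2})$, uniformly over the stages. We first show that each stage admits weights for which the average of $J_\rho(z)$ is at least $c\,\Id$, with $c$ independent of the stage. Choose a small constant $c_1\in(0,1)$. For $\rho$ above a constant, the points $c_1\rho u_i+v_i$ from Lemma~\ref{lem:pd} lie in $\frac12RK\cap\{|z|\le\rho/2\}$. By Lemma~\ref{lem:lim}(i), the sum of $J_{c_1\rho}$ over these points is bounded below. So is the sum of $J_\rho$, since $D_\rho D_{c_1\rho}^{-1}=\Pi+c_1\Pi^\perp$. For the finitely many smaller values of $\rho$, use the points $v_i'$. Moving to the centers of the cubes costs $O(1/L)$.

Let $\bar J(\eta)$ be the average of $J_\rho(z_i;\eta)$ over the batch. Suppose the current estimate has coordinates of norm at most a small constant $\varepsilon_1$. By \eqref{eq:lip}, the weights just constructed have determinant bounded below at that estimate. The weights chosen by the algorithm do at least as well, and their eigenvalues are bounded above. So their smallest eigenvalue is bounded below, by a constant that does not depend on $\varepsilon_1$. Rounding and passing to data points cost $O(1/n+1/L)$. Thus, for small $\varepsilon_1$ and large $N$, we have $\bar J(\eta)\ge c\,\Id$ for all $|\eta|\le\varepsilon_1$.

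\emph{One scoring step.} Let $U(\eta)$ be the batch average of $\nabla\ell_i(\eta)$, and let $\bar H$ be the batch average of the envelopes in Lemma~\ref{lem:reg}. Condition on all covariates and all earlier responses, and put
\[
Z=|U(\eta^*)|+\|\nabla U(\eta^*)+\bar J(\eta^*)\|+|\bar H-\E\bar H|.
\]
Each term is the norm of an average of independent centered variables with bounded moments. By the Marcinkiewicz--Zygmund inequality, $\E Z^m\le C_m(n')^{-m/2}$ for $m\ge2$, where $n'$ is the batch size. In our coordinates a scoring step is $\eta^+=\eta+\bar J(\eta)^{-1}U(\eta)$. Write $e=|\eta-\eta^*|$. If $Z\le1$ and $|\eta|\le\varepsilon_1$, then Taylor's formula and \eqref{eq:lip} give
\[
U(\eta)+\bar J(\eta)(\eta-\eta^*)=U(\eta^*)+O(Ze+e^2),\qquad\bar J(\eta)^{-1}=\bar J(\eta^*)^{-1}+O(e).
\]
Therefore, simultaneously for all such $\eta$, and after decreasing $\varepsilon_1$,
\begin{equation}\label{eq:step}
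|\eta^+-\eta^*-\bar J(\eta^*)^{-1}U(\eta^*)|\le C(Ze+e^2),\qquad|\eta^+-\eta^*|\le C_1Z+e/4 .
\end{equation}

\emph{Doubling.} Let $Z_j$ be the value of $Z$ in stage $j$, and let $e_j=|D_{2^j}^{-1}(\hat\theta_j-\theta_N)|$. Markov's inequality and $j_*n^{-m/2}\to0$ give $\max_jZ_j\to0$ in probability. Doubling $\rho$ at most doubles the error. So \eqref{eq:step} gives $e_j\le C_1Z_j+e_{j-1}/2$ as long as $Z_j\le1$ and $2e_{j-1}+|\eta^*|\le\varepsilon_1$. By induction, with probability tending to one, these conditions hold at every stage and
\[
\max_je_j\le e_0+2C_1\max_jZ_j=o_P(1).
\]

\emph{The final batch.} Since $2^{j_*}\asymp R$, we have $D^{-1}(\hat\theta_{j_*}-\theta)=o_P(1)$. By \eqref{eq:lip}, the normalized matrices used to draw the final batch are within $o_P(1)$ of $J_R(z)$, uniformly on $\cX$. Lemma~\ref{lem:cloud}(d) and the uniqueness of $M_*$ imply that $\bar J(0)$ and $\bar J(\eta^*)$ converge to $M_*$ in probability. The batch has size $k-o(k)$, so the assertion about determinants follows from Theorem~\ref{thm:limit}.

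For this batch $Z=O_P(k^{-1/2})$. By the second bound in \eqref{eq:step}, with probability tending to one the iterates stay in the ball, and after $\lceil\log k\rceil$ steps the error is at most $2C_1Z+4^{-\log k}=O_P(k^{-1/2})$. By the first bound, the last step gives
\[
D^{-1}(\hat\theta-\theta_N)=\bar J(\eta^*)^{-1}U(\eta^*)+O_P(1/k).
\]
Lyapunov's theorem, applied conditionally, gives $\sqrt k\,U(\eta^*)\to\mathcal N(0,M_*)$ in distribution, and the limit law follows. It holds along every sequence in $\Theta_r$, and the loss is bounded and continuous. Hence $\limsup_N\mathcal R_r(M_*)\le d$ for every $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Observing the labels can only increase the information, so
\begin{equation}\label{eq:gate}
\tr I_\alpha(\delta)\le\sum_{i\in\delta}(1+|z_i|^2)\sum_{g\ne h}\pi_g(z_i)\pi_h(z_i).
\end{equation}

(a) Every IBOSS point is among the $k$ largest or the $k$ smallest in some coordinate. Fix a coordinate $j$ and a sign. Let $\xi_i=\pm(z_{ij}-\mu_j)/\Sigma_{jj}^{1/2}$, and let $u$ be $\pm\Sigma_{jj}^{-1/2}$ times the $j$th column of $\Sigma$. Then $z_i=\xi_iu+z_i'$, with $z_i'$ normal and independent of $\xi_i$. The number of $\xi_i$ above $\sqrt L$ has mean $ke^{L/2-o(L)}$, so with probability tending to one the $k$ largest all exceed $\sqrt L$. Since $A(u)$ is a singleton, a summand of \eqref{eq:gate} with $\xi_i>0$ is at most $C\exp(-c\xi_i+C|z_i'|)$. On the event just described, the sum over the $k$ largest has conditional mean at most $Cke^{-c\sqrt L}$ given the $\xi_i$. Sum over the $2p$ choices and apply Markov's inequality.

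(b) At $\theta_Q$ we have $\pi_g\pi_h\le C\exp\{-|z^TQ(w_g-w_h)|\}$. For $p\ge2$, a coordinate of a uniform point on the sphere has a density that is bounded near zero. So the average of this bound over $Q$ is at most $C/(1+|z|)$. The average of \eqref{eq:gate} is then at most $C\sum_{i\in\delta}(1+|z_i|)$. By Lemma~\ref{lem:cloud}(b), this is at most $CkR$ for all $\delta$, with probability tending to one.

(c) Draw $Q$ from Haar measure, and generate the $l$th observed response as $x_{i_l}^T\beta_{g_l}+\sigma_{g_l}\xi_l$ from its label $g_l$ and a standard normal $\xi_l$. The covariates, the randomization of the rule and $\xi_1,\dots,\xi_k$ are jointly independent of $Q$. Given these, $\hat u$ is a function of $(g_1,\dots,g_k)$, because the experts do not depend on $Q$. So $\hat u$ lies in a set of at most $G^k$ points that is independent of $Q$. The uniform vector $Qu_0$ is within $t/R$ of this set with probability at most $CG^k(t/R)^{p-1}$, which tends to zero.
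\end{proof}

\begin{thebibliography}{99}
\bibitem{BBZ} Balcan, M.-F., Broder, A. and Zhang, T. (2007). Margin based active learning. \emph{Conference on Learning Theory}.
\bibitem{Chaudhuri} Chaudhuri, K., Kakade, S. M., Netrapalli, P. and Sanghavi, S. (2015). Convergence rates of active learning for maximum likelihood estimation. \emph{Advances in Neural Information Processing Systems} 28.
\bibitem{CWY} Cheng, Q., Wang, H. and Yang, M. (2020). Information-based optimal subdata selection for big data logistic regression. \emph{J. Statist. Plann. Inference} 209, 112--122.
\bibitem{DD} Dasgupta, S. and Dette, H. (2023). Efficient subsampling for exponential family models. arXiv:2306.16821.
\bibitem{DT} Deldossi, L. and Tommasi, C. (2022). Optimal design subsampling from big datasets. \emph{J. Quality Technology} 54, 93--101.
\bibitem{Demeter} Demeter, D., Kimmel, G. and Downey, D. (2020). Stolen probability: a structural weakness of neural language models. \emph{Proceedings of ACL}.
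\bibitem{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem{Hoffman} Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 263--265.
\bibitem{HM} Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. \emph{Conference on Learning Theory}.
\bibitem{Jacobs} Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. (1991). Adaptive mixtures of local experts. \emph{Neural Computation} 3, 79--87.
\bibitem{Jha} Jha, A., Ashwood, Z. C. and Pillow, J. W. (2022). Bayesian active learning for discrete latent variable models. arXiv:2202.13426.
\bibitem{JT} Jiang, W. and Tanner, M. A. (1999). On the identifiability of mixtures-of-experts. \emph{Neural Networks} 12, 1253--1258.
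\bibitem{KG} Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. \emph{Sankhya A}.
\bibitem{LSY} Liu, Y., Stufken, J. and Yang, M. (2026). Information-based optimal subdata selection for clusterwise linear regression. \emph{Statistica Sinica} 36, 715--740. arXiv:2309.00720.
\bibitem{McMullen} McMullen, P. (1973). Representations of polytopes and polyhedral sets. \emph{Geometriae Dedicata} 2, 83--99.
\bibitem{Meyer} Meyer, W. (1974). Indecomposable polytopes. \emph{Trans. Amer. Math. Soc.} 190, 77--86.
\bibitem{PW} Pronzato, L. and Wang, H. (2021). Sequential online subsampling for thinning experimental designs. \emph{J. Statist. Plann. Inference} 212, 169--193.
\bibitem{Shephard} Shephard, G. C. (1963). Decomposable convex polyhedra. \emph{Mathematika} 10, 89--95.
\bibitem{WYS} Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. \emph{J. Amer. Statist. Assoc.} 114, 393--405.
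\bibitem{Yang} Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T. and Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.
\end{thebibliography}

\end{document}
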